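# How Much Shift Can a Shared Copula Hide? A Two-Thirds Law for Multimodal Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $K$ modalities whose marginals each shift by at most $\rho$ in $\chi^2$-divergence while their copula stays the same. Robust multimodal learning asks how large the joint shift can be. We ask how small the copula can make it. We first show that any such shifts admit a shared copula with joint squared Hellinger distance $O(\rho^{2/3})$, whatever the number of modalities. We then construct shifts for which every shared copula gives at least a constant times $\min\{K\rho,\rho^{2/3}\}$, so this order is exact. The same law holds for the joint $\chi^2$ and Kullback–Leibler divergences under pointwise budgets. For total variation budgets the exact answer is given by a harmonic number. As an application, we find the smallest budget at which a shift can be detectable from $N$ samples under every stable copula. It has order $1/(KN)+N^{-3/2}$, so the guaranteed benefit of additional modalities ends at $K\asymp\sqrt N$.

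## 1 Introduction

A multimodal system often meets small changes in many inputs at once. If the modalities are independent, the divergences of these changes add up. If they are dependent, the changes may all be traces of one small change in a common cause. The distinction determines both how far a predictor can degrade and whether monitoring more modalities will reveal the shift sooner.

Yang and Ma [1] assume that source and target share a copula, and give modality $k$ a $\chi^2$ budget $\rho_k$. Their approximate joint radius is at least $\sum_k\rho_k$, and in their Gaussian simulation zero correlation gives the smallest average divergence. This raises the question of which shared copula minimizes the divergence for given shifts. For the $p$-Wasserstein distance with $\ell_p$ cost, all shared copulas give the same value [2]. If the dependence may differ between source and target, the minimum is given by the least upper bound in the Blackwell order [3, 4]. The same unconstrained minimization underlies partial information decomposition [5]. Covariance intersection [6] and information-limiting correlations [7] describe related effects at the level of second moments. To our knowledge, the minimum over a *shared* copula has not been studied.

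Our main contribution is the exact order, $\min\{K\rho,\rho^{2/3}\}$, of the largest possible value of this minimum. Stability of the copula alone can force divergences to add, with asymptotic constant one, while $K\ll\rho^{-1/3}$. Beyond that point no choice of marginals can force further growth.

Section 2 gives the setting and two comparisons. Section 3 states the upper and lower bounds, Section 4 applies them to shift detection, and Section 5 concludes. All proofs are in the Appendix.

## 2 A Framework for Hidden Shifts

### 2.1 Problem Setup

Let $P_k$ and $Q_k$ be the source and target laws of modality $k=1,\dots,K$. We identify laws with their distribution functions.

**Assumption 1 (Shared copula).** The $P_k$ and $Q_k$ are continuous distributions on $\mathbb R$. For one copula $C$, the joint source and target laws are
$$P^C=C(P_1,\dots,P_K),\qquad Q^C=C(Q_1,\dots,Q_K).$$

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ and $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. We use the standard facts that $\mathrm{TV}^2\le H^2\le\mathrm{KL}\le\chi^2$ and that $H^2$ is subadditive over product measures. The symbols $H_C,\mathrm{TV}_C,\mathrm{KL}_C,\chi^2_C$ denote divergences of $Q^C$ from $P^C$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute. In particular, they do not depend on $K$.

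We consider three budgets, each imposed for all $k$:

- *Pointwise:* $|dQ_k/dP_k-1|\le\sqrt\rho$.
- *Chi-square:* $\chi^2(Q_k\|P_k)\le\rho$, as in [1].
- *Hellinger:* $H^2(P_k,Q_k)\le\rho$.

Each budget implies the next.

### 2.2 Why Does Sharing the Copula Matter?

Gaussian mean shifts suggest that nothing need accumulate. Let $P_k=\mathcal N(0,1)$, $Q_k=\mathcal N(\theta_k,1)$ and $\theta=\max_k|\theta_k|>0$. Take $X_k=(\theta_k/\theta)W+(1-\theta_k^2/\theta^2)^{1/2}\xi_k$, with independent standard normals $W,\xi_1,\dots,\xi_K$. Moving $W$ by $\theta$ produces all $K$ shifts at the price of one. If the copula may change, the same is true of all pointwise-bounded shifts.

**Proposition 1.** Under the pointwise budget, there are joint laws $P,Q$ with the prescribed marginals, and possibly different copulas, such that $\chi^2(Q\|P)\le\rho$.

Any growth beyond $\rho$ under pointwise budgets is therefore caused by Assumption 1. The next observation explains why we measure the joint shift by $H^2$ under the weaker budgets.

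**Proposition 2.** For $0<\rho\le1$ there are marginals within the chi-square budget for which all joint laws $P,Q$ with those marginals satisfy $\chi^2(Q\|P)\ge K\rho/4$.

This growth comes from exponentially rare events and occurs with or without a shared copula.

## 3 The Smallest Joint Shift

Suppose for now that all $P_k,Q_k$ are strictly increasing. Then $T_k=Q_k^{-1}\circ P_k$ is an increasing bijection of $\mathbb R$, and $Q^C$ is the image of $P^C$ under $T_1\times\dots\times T_K$.

A *profile* is a summable function $v:\mathbb Z\to[0,\infty)$. Let $Sv(t)=v(t-1)$. For a measure $\sigma$ on modality $k$, put
$$v\star\sigma=\sum_{t\in\mathbb Z}v(t)\,(T_k^t)_\#\sigma .$$
The upper bounds come from driving all modalities by one hidden counter, which the shift advances by one step.

**Lemma 1 (Common clock).** Let $(v_i)$ be finitely many profiles that do not depend on $k$. Suppose that $P_k=\sum_iv_i\star\sigma_{k,i}$ for every $k$, where the $\sigma_{k,i}$ are probability measures. Then there is a copula $C$, with a density, such that every $f$-divergence $D$ satisfies
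$$D(Q^C\|P^C)\le\sum_iD(Sv_i\|v_i).$$

We construct profiles that work for all shifts within a given budget. The resulting theorems need only Assumption 1.

**Theorem 1 (Saturation upper bound).** Let $K$ be arbitrary and $0<\rho\le1$.

(a) Under the Hellinger budget, for every $\tau\in[\rho^{1/2},\rho^{1/3}]$ there is a copula with
$$\mathrm{TV}_C\lesssim\tau\qquad\text{and}\qquad H_C^2\lesssim\rho/\tau .$$

(b) Under the pointwise budget with $\rho\le2^{-12}$, there is a copula with $\chi_C^2\le6\rho^{2/3}$.

Take $\tau=\sqrt\rho$ and keep the law of the label given the inputs fixed. Under the resulting copula, every predictor with loss in $[0,M_\ell]$ changes its risk by $O(M_\ell\sqrt\rho)$, the same order as the bound for a single modality. The copula depends on the given shifts, so this is a statement about each shift and not about a whole ambiguity set.

**Theorem 2 (Accumulation lower bound).** There is $\rho_0>0$ with the following property. For every $K$ and $0<\rho\le\rho_0$, there are marginals within the pointwise budget, with $H^2(P_k,Q_k)\asymp\rho$, such that every copula satisfies
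$$H_C^2\,\big(1+6K\,\mathrm{TV}_C\big)\ \ge\ \big(1-O(\sqrt\rho)\big)\sum_{k=1}^KH^2(P_k,Q_k).\tag{1}$$

These shifts are translations of densities that carry small ripples at distinct frequencies. For $K\ge1/\tau$, inequality (1) shows that $\mathrm{TV}_C\lesssim\tau$ forces $H_C^2\gtrsim\rho/\tau$. The whole trade-off in Theorem 1(a) is thus optimal. The two theorems together give our main result.

**Theorem 3 (Two-thirds law).** For all $K\ge1$, all $\rho>0$ below an absolute constant, and each of the three budgets,
$$\sup_{(P_k,Q_k)_{k\le K}}\ \inf_C\ H_C^2\ \asymp\ \min\{K\rho,\ \rho^{2/3}\}.$$
Under the pointwise budget, the same holds for $\mathrm{KL}_C$ and $\chi^2_C$.

This determines when independence can be the least revealing copula. Suppose $K^3\rho\to0$ and take the marginals of Theorem 2. Any copula that beats independence has $K\,\mathrm{TV}_C\le\sqrt{K^3\rho}$, so by (1) independence is optimal up to a factor $1+o(1)$. Suppose instead that $K^3\rho\to\infty$ and $\rho\to0$. Then independence gives $H^2\asymp\min\{1,K\rho\}$ for every family with $H^2(P_k,Q_k)\asymp\rho$, which is suboptimal by an unbounded factor.

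For total variation budgets the answer is exact.

**Theorem 4 (Harmonic law).** Let $m$ be a positive integer. If $\mathrm{TV}(P_k,Q_k)\le1/m$ for all $k$, then some copula has
$$\mathrm{TV}_C\le\frac1m\Big(1+\frac12+\dots+\frac1m\Big).$$
For every $K\ge m$ there are such marginals for which no copula does better.

## 4 Application to Shift Detection

A monitor observes $N$ independent source points from $P^C$. It also observes $N$ independent deployment points, drawn from $P^C$ under the null and from $Q^C$ under the alternative. It knows the marginals but not the copula. Put
$$\rho_*=\frac1{KN}+\frac1{N^{3/2}}.$$

**Theorem 5 (Detection boundary).** There are absolute constants $c_1,c_2>0$ such that the following hold.

(a) If $\rho\le c_1\rho_*$, every family within the Hellinger budget has a copula under which the two error probabilities of any test sum to at least $0.9$. This holds even if the test knows the copula.

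(b) If $c_2\rho_*\le\rho\le\rho_0$, then for the family of Theorem 2 a single test has error probabilities summing to at most $0.1$ under every copula.

Under pointwise budgets, Proposition 1 shows that guaranteed detection requires $\rho\gtrsim1/N$ when the copula may change. A stable copula can lower this to $1/(KN)$, the rate for independent modalities, as long as $K\lesssim\sqrt N$. Further modalities cannot improve the order of the guarantee.

## 5 Conclusion

A shared copula can force modality-wise shifts to accumulate, but only up to order $\rho^{2/3}$ in squared Hellinger distance. The upper bound holds for all marginals, while the lower bound uses a particular family. We leave open the leading constant, the value of the minimum for a general given family, and whether the law holds for $\mathrm{KL}_C$ under chi-square budgets.

## Appendix A: Reduction to the Integers

Write $|v|$ for the total mass of a profile or measure. Set
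$$\nabla v=v-Sv,\qquad\mathcal E(v)=\|\nabla\sqrt v\|_2^2,\qquad\mathcal V(v)=\tfrac12\|\nabla v\|_1 .$$
The last two are the Hellinger and total variation costs in Lemma 1. Both are translation invariant, homogeneous of degree one and subadditive. Hence $\mathcal E(v*g)\le|v|\,\mathcal E(g)$, and likewise for $\mathcal V$. Let $u_n$ be the uniform distribution on $\{0,\dots,n-1\}$.

**Proof of Lemma 1.** Comparing masses gives $\sum_i|v_i|=1$. Draw $(i,t)$ with probability $v_i(t)$. Then draw $Y_k\sim\sigma_{k,i}$ independently and set $X_k=T_k^tY_k$.

The vector $X$ has marginals $P_k$. Its law is a countable mixture of product measures, each absolutely continuous with respect to $\bigotimes_kP_k$, so its copula $C$ has a density. Replacing $t$ by $t+1$ applies $T_k$ in every coordinate and produces $Q^C$. The data processing inequality gives the bound. ∎

**Regularization.** In proving the upper bounds we may assume that the marginals are strictly increasing, and that Hellinger or total variation budgets hold strictly. Indeed, replace $P_k,Q_k$ by $(1-\delta)P_k+\delta\Phi$ and $(1-\delta)Q_k+\delta\Phi$, where $\Phi$ is standard normal. This preserves pointwise budgets and multiplies $H^2$ and $\mathrm{TV}$ by at most $1-\delta$.

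As $\delta\to0$, the resulting copulas have a uniformly convergent subsequence, along which both joint laws converge weakly. The bounds pass to the limit because $f$-divergences are jointly weakly lower semicontinuous.

Fix one modality and drop its index.

**Lemma 2 (Unfolding).** For every integer $M\ge1$ there are a probability measure $\lambda$ and finitely supported probability profiles $p_\omega$, measurable in $\omega$, such that $P=\int p_\omega\star\delta_\omega\,d\lambda(\omega)$ and
$$\int\mathcal E(p_\omega)\,d\lambda\le H^2(P,Q)+\frac2M,\qquad\int\mathcal V(p_\omega)\,d\lambda\le\mathrm{TV}(P,Q)+\frac1M .$$

**Proof.** Let $\lambda=M^{-1}\sum_{t=0}^{M-1}T^{-t}_\#P$. For $0\le t<M$, let $p_\omega(t)$ be the density of $M^{-1}T^{-t}_\#P$ with respect to $\lambda$. Set $p_\omega(t)=0$ for other $t$.

Each $0\le t<M$ contributes $P/M$ to the representation. Since $T$ is a bijection and $T_\#P=Q$, each $0<t<M$ contributes $H^2(P,Q)/M$ to the first integral. The endpoints $t=0,M$ contribute $1/M$ each. The computation for $\mathcal V$ is the same. ∎

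If $p_\omega=\sum_iv_i*g_{i,\omega}$ with measurable profiles $g_{i,\omega}$, integration gives
$$P=\sum_iv_i\star\nu_i,\qquad\nu_i=\int g_{i,\omega}\star\delta_\omega\,d\lambda,\qquad|\nu_i|=\int|g_{i,\omega}|\,d\lambda.\tag{2}$$

## Appendix B: Technical Proofs

### Proof of Proposition 1

We use the biased-coin reduction familiar from differential privacy [8]. The claim is proved first for $\epsilon=\sqrt\rho\le1$. The measures
$$\sigma_{k,\pm}=P_k\pm(P_k-Q_k)/\epsilon\tag{3}$$
are probability measures. Mixing them with weights $(\frac12,\frac12)$ gives $P_k$, and mixing with weights $(\frac{1-\epsilon}2,\frac{1+\epsilon}2)$ gives $Q_k$. Use one coin for all $k$. The two laws of the coin have $\chi^2$-divergence $\epsilon^2$.

If $\epsilon>1$, write $P_k=(Q_k+\epsilon\sigma_{k,+})/(1+\epsilon)$, where $\sigma_{k,+}$ is still a probability measure. One common coin now gives $\chi^2\le\epsilon\le\rho$. ∎

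### Proof of Proposition 2

Choose events with $P_k(A_k)=4^{-k}$ and $Q_k(A_k)=4^{-k}+2^{-k}\sqrt{3\rho}/2$. Let the likelihood ratio be constant on $A_k$ and on its complement. Then $\chi^2(Q_k\|P_k)=\frac{3\rho/4}{1-4^{-k}}\le\rho$.

For $G=\sum_k2^k\mathbf 1_{A_k}(X_k)$, any joint laws satisfy
$$\mathbb E_QG-\mathbb E_PG=K\sqrt{3\rho}/2,\qquad\mathbb E_PG^2\le\sum_{j,k}2^{-|j-k|}\le3K.$$
Cauchy–Schwarz gives $\chi^2(Q\|P)\ge K\rho/4$. ∎

### Proof of Theorem 1(b)

Put $\epsilon=\sqrt\rho$, $\beta=\rho^{1/3}$, $r=1-\beta$ and $\eta=\epsilon/\beta=\sqrt\beta\le1/4$. Define
$$\varphi(t)=\frac{\beta}{2-\beta}\,r^{|t|},\qquad\psi(t)=\begin{cases}r\varphi(t)/\beta,&t\ge0,\\-\varphi(t)/\beta,&t<0.\end{cases}$$
Direct substitution gives $\varphi+\nabla\psi=\delta_0$. The profiles $v_\pm=\frac12(\varphi\pm\epsilon\psi)$ are positive. With $\sigma_{k,\pm}$ from (3),
$$v_+\star\sigma_{k,+}+v_-\star\sigma_{k,-}=\varphi\star P_k+\psi\star(P_k-Q_k)=(\varphi+\nabla\psi)\star P_k=P_k .$$

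For $t\ne0$, the ratio $Sv_\pm/v_\pm$ equals $r$ or $1/r$. At $t=0$ it equals $r(1\mp\eta)/(1\pm r\eta)$, which is within $(\beta+2\eta)/(1-\eta)\le3\eta$ of $1$. Lemma 1 gives
$$\chi_C^2\le(\beta/r)^2+9\eta^2\varphi(0)\le6\beta^2.\qquad∎$$

### Proof of Theorem 1(a)

Note that $\tau^2\le\rho/\tau$. The claim is therefore trivial if $\tau>1/500$. Otherwise choose a power of two $m$ with $1/1000<m\tau\le1/500$. Below, $n$ ranges over $1,2,4,\dots,m$. Put
$$\eta_n=\max\{\sqrt\rho/\tau,\ n^{-1/2}\}\le1,\qquad\theta_n=n^2\rho/\eta_n^2\le n^2\tau^2 .$$

We decompose each marginal into bumps with at most one jump, using B-spline subdivision and a Calderón–Zygmund stopping rule. We then adjust the decomposition so that all marginals use exactly the same amount of each bump.

**Step 1: The profiles.** Let $b_n=u_n*u_n*u_n$. It is symmetric and unimodal on $W_n=\{0,\dots,3n-3\}$, with $b_n\le1/n$ and $\mathcal V(b_n)\le1/n$. It satisfies
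$$b_{2n}=b_n*r_n,\qquad r_n=\tfrac18(\delta_0+3\delta_n+3\delta_{2n}+\delta_{3n}).$$

We have $|\nabla\sqrt{b_n}|\le n^{-3/2}$ everywhere. For $0\le t<n$, this follows from $b_n(t)=\binom{t+2}2/n^3$, and the right end is symmetric. In between, it follows from $b_n\ge1/(2n)$ on $[n-1,2n-2]$ and $|\nabla b_n|\le n^{-2}$. Hence $\mathcal E(b_n)\le3/n^2$.

For $1\le s\le3n-3$, define
$$b_{n,s}^\pm(t)=b_n(t)\,(1\pm\eta_n\mathbf 1_{t\ge s}).$$
The discrete product rule and $|\sqrt{1\pm\eta_n}-1|\le\eta_n$ give $\mathcal E(b_{n,s}^\pm)\le12/n^2+2\eta_n^2/n$. Thus each profile $v\in\{b_n,b_{n,s}^\pm\}$ satisfies
$$\mathcal E(v)\le14\eta_n^2/n,\qquad\mathcal V(v)\le3/n.\tag{4}$$
Write $v_0=b_m$, and list all the other profiles, at all scales, as $(v_i)_{i\in\mathcal I}$.

**Step 2: Decomposing one sequence.** Let $p$ be a finitely supported profile. Put $V_n(y)=\sum_{s=1}^{3n-3}|\nabla p(y+s)|$. Call $(n,y)$ *calm* if $V_n(y)\le\eta_np(y)$. Every $(1,y)$ is calm.

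Starting from $z_m\equiv1$, define
$$a_n(y)=z_n(y)\,\mathbf 1\{(n,y)\text{ calm}\},\qquad z_{n/2}=r_{n/2}*(z_n-a_n)\quad(n\ge2).$$
Then $0\le a_n\le z_n\le1$. Telescoping gives $\sum_nb_n*a_n=b_m*z_m\equiv1$.

For calm $(n,y)$, expanding $p(y+t)$ into its increments gives
$$b_n(t)\,p(y+t)=\Big(p(y)-\frac{V_n(y)}{\eta_n}\Big)b_n(t)+\sum_{s,\pm}\frac{(\nabla p(y+s))_\pm}{\eta_n}\,b_{n,s}^\pm(t),$$
and all coefficients are nonnegative. Multiplying by $a_n(y)$, translating by $y$ and summing yields
$$p=\sum_nb_n*g_n+\sum_{n,s,\pm}b_{n,s}^\pm*g_{n,s}^\pm,\tag{5}$$
where $0\le g_n\le a_np$ and $g_{n,s}^\pm(y)=a_n(y)(\nabla p(y+s))_\pm/\eta_n$.

Let $A_n=\sum_ya_n(y)p(y)$. If $(n,y)$ is calm, then $p\le2p(y)$ on $y+W_n$, so $|\nabla p(y+s)|\le\sqrt{8p(y)}\,|\nabla\sqrt p(y+s)|$. By Cauchy–Schwarz,
$$|g_n|\le A_n,\qquad|g_{n,s}^\pm|\le\sqrt{8A_n\mathcal E(p)}/\eta_n.\tag{6}$$

Clearly $A_m\le|p|$. For $n<m$, the profile $r_n$ is supported in $W_{2n}$, so
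$$A_n\le\sum_yz_n(y)p(y)\le\sum_{y:\ (2n,y)\text{ not calm}}p^*(y),\qquad p^*(y)=\max_{y+W_{2n}}p .$$
Let $e(y)=\sum_{s=1}^{6n-3}(\nabla\sqrt p(y+s))^2$. If $(2n,y)$ is not calm, then
$$p^*(y)\le p(y)+V_{2n}(y)\le\frac{2V_{2n}(y)}{\eta_{2n}}\le\frac{4\sqrt{6n\,e(y)\,p^*(y)}}{\eta_{2n}} .$$
Since $\eta_{2n}^2\ge\eta_n^2/2$, this gives $p^*(y)\le192\,n\,e(y)/\eta_n^2$. Also $\sum_ye(y)\le6n\,\mathcal E(p)$. Therefore
$$A_n\le1152\,n^2\mathcal E(p)/\eta_n^2\qquad(n<m).\tag{7}$$

**Step 3: Common quotas.** Set $\mu_m=7\sqrt{\theta_m}$, and $\mu_n=7000\,\theta_n$ for $n<m$. For $i\in\mathcal I$, define the quota $w_i=\mu_n$ if $v_i=b_n$, and $w_i=\mu_n/n$ if $v_i=b_{n,s}^\pm$. These numbers depend only on $\rho$ and $\tau$.

The quotas at scale $n$ sum to at most $7\mu_n$. Since $|b_{n,s}^+|+|b_{n,s}^-|=2$,
$$\sum_{i\in\mathcal I}w_i|v_i|\le7\sum_n\mu_n\le49\,m\tau+\tfrac{49000}3(m\tau)^2\le\tfrac14.\tag{8}$$

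Integrating (6) and (7), with Cauchy–Schwarz, gives the following statement.

> (∗) Suppose that finitely supported profiles $p'_\omega$ satisfy $\int|p'_\omega|\,d\lambda\le1$ and $\int\mathcal E(p'_\omega)\,d\lambda\le6\rho$. Then in the decomposition (5) of $p'_\omega$, the coefficient of $v_i$ has integrated mass at most $w_i$, for every $i\in\mathcal I$.

The coefficients are given by explicit formulas, so they are measurable in $\omega$.

**Step 4: Meeting the quotas exactly.** Fix a modality. Since its budget is strict, Lemma 2 provides $(p_\omega)$ with $\int\mathcal E(p_\omega)\,d\lambda\le\rho$. We suppress $\omega$ and define
$$p^\circ(y)=\min_{0\le t\le3m}p(y+t).$$
A running minimum changes only through the entering or the leaving point. Hence
$$|\nabla\sqrt{p^\circ}(y)|\le\max\{|\nabla\sqrt p(y)|,\ |\nabla\sqrt p(y+3m)|\},$$
and so $\mathcal E(p^\circ)\le2\mathcal E(p)$. Moreover $\|\sqrt p-\sqrt{p^\circ}\|_2\le3m\sqrt{\mathcal E(p)}$. It follows that
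$$\kappa:=\int|p^\circ|\,d\lambda\ge(1-3m\sqrt\rho)^2\ge\tfrac12 .$$

For $J\subseteq\mathcal I$, put $q^J=\kappa^{-1}\sum_{i\in J}w_i\,v_i*p^\circ$. Each $v_i$ is supported in $[0,3m]$, so $v_i*p^\circ\le|v_i|\,p$. By (8),
$$q^J\le p/2,\qquad\mathcal E(q^J)\le\tfrac12\mathcal E(p^\circ)\le\mathcal E(p).$$
The map $(x,z)\mapsto\sqrt{x^2-z^2}$ is $\sqrt3$-Lipschitz on the convex cone $0\le z\le x/\sqrt2$. Hence
$$\mathcal E(p-q^J)\le3\big(\mathcal E(p)+\mathcal E(q^J)\big)\le6\mathcal E(p).$$

Apply (∗) to $p-q^J$, add $q^J$ back, and use (2). This gives a representation
$$P=v_0\star\nu_0^J+\sum_{i\in\mathcal I}v_i\star\nu_i^J,$$
whose masses $x_i^J=|\nu_i^J|$ satisfy $x_i^J\ge w_i$ for $i\in J$ and $x_i^J\le w_i$ for $i\notin J$.

The vector $w$ lies in the convex hull of the vectors $x^J$. If it did not, some $\xi$ would satisfy $\langle\xi,x^J-w\rangle<0$ for all $J$, and this fails for $J=\{i:\xi_i>0\}$.

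A convex combination of the representations therefore has $|\nu_i|=w_i$ for every $i\in\mathcal I$. Total mass then forces $|\nu_0|=w_0:=1-\sum_{i\in\mathcal I}w_i|v_i|$.

**Step 5: The cost.** Lemma 1 now applies to the profiles $w_iv_i$, $i\in\mathcal I\cup\{0\}$, which are the same for all modalities. By (4) and (8),
$$H_C^2\lesssim\frac{\eta_m^2}m+\sum_{n<m}\frac{\theta_n\eta_n^2}n\le\frac{\rho}{\tau^2m}+\frac1{m^2}+m\rho\lesssim\frac\rho\tau,$$
$$\mathrm{TV}_C\lesssim\frac1m+\sum_{n<m}\frac{\theta_n}n\le\frac1m+m\tau^2\lesssim\tau.\qquad∎$$

### Proof of Theorem 2

**Step 1: The marginals.** Put $\epsilon=\sqrt\rho/2$ and
$$\alpha_k=\frac{2\pi(K+k)}{6K}\in\Big(\frac\pi3,\frac{2\pi}3\Big],\qquad s_k(x)=\sin\big(\alpha_k(x-\tfrac12)\big).$$
Let $P_k$ have density proportional to
$$e^{-\epsilon^2|x|}\Big(1+\frac{\epsilon\cos\alpha_kx}{2\sin(\alpha_k/2)}\Big),$$
and let $Q_k$ be its translate by $1$. For every copula, $Q^C$ is then the translate of $P^C$ by $\mathbf 1=(1,\dots,1)$.

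We have $\cos\alpha_k(x-1)-\cos\alpha_kx=2\sin(\alpha_k/2)\,s_k(x)$. Hence, uniformly in $x$ and $k$,
$$dQ_k/dP_k=1+\epsilon s_k+O(\epsilon^2).$$
The pointwise budget follows for small $\rho_0$.

The normalized Laplace weight has characteristic function $\epsilon^4/(\epsilon^4+\alpha^2)$, so $\mathbb E_{P_k}s_k^2=\frac12+O(\epsilon)$. With $G(x)=\sum_ks_k(x_k)$, we obtain
$$H^2(P_k,Q_k)=\frac{\epsilon^2}8(1+O(\epsilon)),\qquad\Delta:=\mathbb E_{Q^C}G-\mathbb E_{P^C}G=\frac{K\epsilon}2(1+O(\epsilon)).\tag{9}$$
Neither expectation depends on $C$.

**Step 2: A variance bound for every copula.** The integers $\pm(K+k)$ are distinct modulo $6K$. Discrete Fourier orthogonality gives, for every $x\in\mathbb R^K$,
$$\sum_{t=0}^{6K-1}G(x+t\mathbf 1)^2=3K^2 .$$
Define
$$F_0(x)=\frac1{18K^3}\sum_{t=0}^{6K-1}t\,G(x+t\mathbf 1)^2\in[0,1],\qquad F_1(x)=F_0(x+\mathbf 1).$$
Since $t\mapsto G(x+t\mathbf 1)$ has period $6K$, summation by parts gives
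$$G(x)^2=\frac K2+3K^2\big(F_0(x+\mathbf 1)-F_0(x)\big).$$
Let $d_j=\mathbb E_{Q^C}F_j-\mathbb E_{P^C}F_j$, so that $d_j\le\mathrm{TV}_C$. Integrating the identity at $x$ and at $x+\mathbf 1$ against $P^C$ yields
$$\mathbb E_{P^C}G^2=\frac K2+3K^2d_0,\qquad\mathbb E_{Q^C}G^2=\frac K2+3K^2d_1.\tag{10}$$

**Step 3: Conclusion.** By Cauchy–Schwarz and (10),
$$\Delta^2\le H_C^2\,\big(2\mathbb E_{P^C}G^2+2\mathbb E_{Q^C}G^2\big)\le2K\,H_C^2\,(1+6K\,\mathrm{TV}_C).$$
Together with (9), this is (1). ∎

### Proof of Theorem 3

The independence copula gives $H_C^2\le K\rho$. Under the pointwise budget it also gives $\chi_C^2\le(1+\rho)^K-1\le2K\rho$ when $K\rho\le1$. Theorem 1(a) with $\tau=\rho^{1/3}$, and Theorem 1(b), give the bounds of order $\rho^{2/3}$.

Conversely, (1) and $\mathrm{TV}_C\le H_C$ give $H_C^2+6KH_C^3\gtrsim K\rho$. Thus either $H_C^2\gtrsim K\rho$ or $H_C^3\gtrsim\rho$. The family of Theorem 2 meets all three budgets, and $H^2\le\mathrm{KL}\le\chi^2$. ∎

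### Proof of Theorem 4

**Upper bound.** Fix a modality. By regularization and Lemma 2, we may take $\int\mathcal V(p_\omega)\,d\lambda\le1/m$. Split each level set $\{p_\omega>h\}$ into maximal integer intervals. Their number, integrated over $h>0$, equals $\mathcal V(p_\omega)$. By (2), we obtain a finite sum
$$P=\sum_{j\ge1}\mathbf 1_{\{0,\dots,j-1\}}\star\nu_j,\qquad\sum_j|\nu_j|\le\frac1m .$$

For $n=m,m-1,\dots,1$, we remove mass $1/m$ in the form of intervals of length $n$. Before stage $n$, the remainder has the displayed form, with $\sum_jj|\nu_j|=n/m$ and $\sum_j|\nu_j|\le1/m$.

An interval of length $j$ splits into $\lfloor j/n\rfloor$ intervals of length $n$ and at most one shorter interval. Splitting every interval would supply mass
$$\sum_jn\lfloor j/n\rfloor\,|\nu_j|\ge\frac nm-\frac{n-1}m=\frac1m .$$
Splitting a suitable common fraction of each $\nu_j$ therefore supplies exactly $1/m$. It does not increase $\sum_j|\nu_j|$ for the remainder.

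After all stages, $P=\sum_{n=1}^m(u_n/m)\star\sigma_n$ with probability measures $\sigma_n$. Since $\mathcal V(u_n)=1/n$, Lemma 1 gives the bound.

**Lower bound.** By data processing it suffices to take $K=m$. Let $P_k$ have density $1/m$ on $[0,k)$, and let $Q_k$ have density $1/m$ on $[1,k+1)$. Let both spread their remaining mass uniformly on $[-1,0)$. Then $\mathrm{TV}(P_k,Q_k)=1/m$. For every copula, $Q^C$ is obtained from $P^C$ by adding $1$ to each nonnegative coordinate.

Let $J$ be the first index with $X_J\ge0$. It is unchanged by the shift, and $P^C(J\le k)\ge k/m$. Given $J=k$, the variable $\lfloor X_k\rfloor$ takes at most $k$ values, and the shift increases it by one. Its two conditional laws are at total variation distance at least $1/k$, because $\mathcal V(v)\ge\max_tv(t)$. Hence
$$\mathrm{TV}_C\ge\mathbb E_{P^C}[1/J]\ge\frac1m\sum_{k=1}^m\frac1k.\qquad∎$$

### Proof of Theorem 5

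**(a)** If $\rho\le c_1\rho_*$, then $NK\rho\le2c_1$ or $N\rho^{2/3}\le(2c_1)^{2/3}$. For small $c_1$, either independence or Theorem 1 gives a copula with $NH_C^2\le0.01$. The null and alternative laws of the full data are then within $\sqrt N\,H_C\le0.1$ in total variation.

**(b)** We use $G,\Delta,F_j,d_j$ from the proof of Theorem 2. For $j=0,1$, form two statistics:

- $\hat d_j$ is the source average of $F_j(X+\mathbf 1)-F_j(X)$. Its mean is $d_j$.
- $\hat e_j$ is the deployment average of $F_j$ minus its source average. Its mean is $0$ under the null and $d_j$ under the alternative.

Each has variance at most $1/N$. Put $\gamma=20/\sqrt N$. By Chebyshev's inequality, all four are within $\gamma$ of their means on an event $\Omega$ of probability at least $0.99$.

The test has two branches. If $\max_j\hat d_j>3\gamma$, take a maximizing $j$ and reject when $\hat e_j>\gamma$. Otherwise, reject when the deployment average of $G$ exceeds $\mathbb E_{P^C}G+\Delta/2$. This test does not depend on $C$.

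On $\Omega$ the first branch is always correct, since the selected $d_j$ exceeds $2\gamma$. If $\max_jd_j>4\gamma$, the second branch is not used on $\Omega$. If $\max_jd_j\le4\gamma$, then (9), (10) and Chebyshev's inequality bound the error of the second rule, under either hypothesis, by
$$\frac{4\,(K/2+12K^2\gamma)}{N\Delta^2}\lesssim\frac{\rho_*}{\rho}.$$
For large $c_2$ this is at most $0.04$. Each error probability is then at most $0.05$. ∎
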